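\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathsf R}
\newcommand{\C}{\mathsf C}
\newcommand{\D}{\mathcal D}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\CIS}{CIS}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}

\title{\bf Stabilized Posterior Classifier and Its Exact Optimality in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification instability (CIS) is the probability that a prediction changes when a procedure is retrained on an independent sample. Sun, Qiao and Cheng minimized CIS under a risk constraint over weighted nearest neighbor classifiers in fixed dimension. They left open the treatment of other classifiers and of high-dimensional data. We solve their problem over \emph{all} procedures, with exact constants, when the dimension is proportional to the sample size. The result covers Gaussian mixtures, and logistic and probit regression with Gaussian features, under general i.i.d.\ priors on the coefficients. The smallest attainable CIS is the value of a convex Gaussian problem. It is achieved by a stabilized posterior (SP) classifier, which combines the posterior mean with iterated forecasts of what a replication would find. An excess risk $\Delta$ buys a CIS reduction of $2\sqrt{K\Delta}+o(\sqrt\Delta)$ with an explicit $K$, which is positive for sparse spike-and-slab priors. Under a centered normal prior the frontier has a closed form, and in probit regression it becomes a straight line beyond a sharp threshold. For Gaussian mixtures, a version of SP that uses no prior asymptotically matches the best permutation-symmetric procedure at every bounded coefficient vector.
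\end{abstract}

\section{Introduction}
Two laboratories that study the same population with the same method should classify a new subject in the same way. When there are about as many features as observations, sampling noise does not average out, and the laboratories can disagree on a fixed fraction of subjects however large their studies are. This article determines how much of that disagreement is unavoidable.

\subsection{Stability}
\citet{SQC16} called the probability of disagreement the classification instability (CIS). Building on \citet{S12}, they found the nearest neighbor weights that minimize CIS subject to a bound on the risk. They observed a large gain in stability for a small loss in accuracy, and suggested that there may be more room to improve the former than the latter. Their conclusion asks how stabilization can be extended to other classifiers, and points to high-dimensional data. Later work obtained rates or expansions of CIS for distributed and interpolating nearest neighbor rules \citep{DQC18,QDC19,XSC22}.

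A closely related quantity is known in machine learning as churn \citep{C16}. The theory of replicability \citep{ILPS22} lets the two runs share a random seed. There, \citet{HIY25} and \citet{Z26} found the order of the worst-case sample size needed for pointwise agreement. Lower bounds are also known for the bias--variance trade-off \citep{DS23} and for sensitivity to a single observation \citep{CLB26}.

When the dimension is proportional to the sample size, both risk and CIS are of order one, so the question is about constants. In this regime \citet{B19} determined the optimal prediction error in generalized linear models, with no requirement of stability. \citet{C24} computed the variability under retraining of ridge-penalized estimators. To our knowledge, the smallest CIS compatible with a given risk has not been determined in any of these models.

\subsection{Overview}
The obstacle is that a procedure can seek agreement in many ways. It can shrink, round its estimate to a codebook, bag, abstain from using the data on some subjects, or coordinate through a seed. CIS is not linear in the procedure, and it depends on two samples. A statistic that suffices for prediction therefore need not suffice for agreement.

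We identify a statistic that suffices for both. Let $m_1$ be the posterior mean of the coefficient vector. Let $m_2$ be the analyst's forecast of the $m_1$ that a replication would obtain, $m_3$ the forecast of its $m_2$, and so on. We prove that every procedure is asymptotically matched in risk, and matched or beaten in CIS, by a rule based on the scores $\ip{x}{m_1},\ip{x}{m_2},\dots$. These scores are asymptotically Gaussian. The whole risk--CIS frontier is thus given by a convex Gaussian problem (Theorems \ref{thm:upper} and \ref{thm:lower}). In the standard models, the covariances of that problem come from a one-dimensional Markov chain (Theorem \ref{thm:models}).

The formula shows when stability is cheap. Near the most accurate procedure, the gain in CIS is an explicit multiple of the square root of the loss in risk (Theorem \ref{thm:sqrt}). The multiple is positive for a wide class of non-normal priors, in line with the observation of \citet{SQC16}. That observation can also fail completely. In balanced probit regression with a centered normal prior and enough data, halving the CIS of the most accurate procedure costs half of its advantage over guessing, whatever method is used (Corollary \ref{cor:probit}).

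Several ingredients are borrowed. Iterated expectations describe coordination in games with private information \citep{S98,MS02}. The chain we use is the two-block Gibbs sampler \citep{LWK94}. Our projection lemma follows \citet{DF84}. Rounding with a common uniform threshold is used by \citet{HIY25}. For regression we start from the overlap theorem of \citet{B19} and apply the cavity method \citep{M89} to obtain a form of the decoupling principle of \citet{GV05}.

Section \ref{sec:cis} gives the setting and Section \ref{sec:sp} constructs the classifier. Section \ref{sec:theory} establishes its optimality. Section \ref{sec:compare} describes the shape of the frontier, and Section \ref{sec:adapt} removes the prior for Gaussian mixtures. Section \ref{sec:conclusion} concludes. The assumptions and proofs are collected in the appendices.

\section{Classification Instability}\label{sec:cis}
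Let $(X,Y)\in\mathbb R^d\times\{1,2\}$ have distribution $P_\theta$, where $\theta\in\mathbb R^d$ is drawn from a prior. Given $\theta$, let $\D$ and $\D'$ be independent samples of size $n$ from $P_\theta$, independent of $(X,Y)$. A procedure $\Psi$ is any measurable map from a sample and an independent seed $\omega$ to a classifier. It may depend on the prior.

\begin{defi}
(Risk and CIS) With $\widehat\phi=\Psi(\D,\omega)$ and $\widehat\phi'=\Psi(\D',\omega)$, set
\[
\Risk_\theta(\Psi)=\mathbb P\{\widehat\phi(X)\ne Y\mid\theta\},\qquad
\CIS_\theta(\Psi)=\mathbb P\{\widehat\phi(X)\ne\widehat\phi'(X)\mid\theta\}.
\]
Their prior averages are denoted by $\Risk(\Psi)$ and $\CIS(\Psi)$.
\end{defi}

Without a seed, $\CIS_\theta$ is the measure of \citet{SQC16}. Since $a\mapsto2a(1-a)$ is concave, using independent seeds in the two runs can only increase CIS. Our lower bounds therefore cover that case too. The procedures that attain them use no seed.

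All limits are taken as $d\to\infty$, and $N$ denotes a standard normal variable. We have two models in mind. In both, $n/d\to\kappa\in(0,\infty)$ and $\theta=\beta/\sqrt d$. The $\beta_i$ are i.i.d.\ from a law $\mu$ that has all moments and is not a point mass.
\begin{itemize}
\item[(M1)] \emph{Gaussian mixture.} $\mathbb P(Y=y)=\pi_y>0$ and $X\mid Y=y\sim N(c_y\theta,I_d)$, with constants $c_1>c_2$.
\item[(M2)] \emph{Binary regression.} $X\sim N(0,I_d)$ and $\mathbb P(Y=1\mid X)=F(a_0+\ip{\theta}{X})$, where $F$ is the logistic or the standard normal distribution function and $a_0$ is a constant.
\end{itemize}
Simulation 1 of \citet{SQC16} uses a distribution of the form (M1). The law $\mu$ may have an atom at zero, so sparse coefficients are included.

\section{Stabilized Posterior Classifier}\label{sec:sp}

\subsection{The Replication Chain}
Start from $\theta^0=\theta$. Draw a sample $\D^0$ of size $n$ from $P_{\theta^0}$, draw $\theta^1$ from the posterior given $\D^0$ alone, draw $\D^1$ from $P_{\theta^1}$, and continue:
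\[
\theta^0\to\D^0\to\theta^1\to\D^1\to\theta^2\to\cdots .
\]
This chain is stationary and reversible. Define $m_j(\D^0)=\E[\theta^j\mid\D^0]$ for $j\ge1$. Equivalently,
\[
m_1(\D)=\E[\theta\mid\D],\qquad m_{j+1}(\D)=\E[m_j(\D')\mid\D].
\]

The general theory uses two conditions, stated in Appendix \ref{app:ass}. Assumption (A1) says that $\ip{\theta^0}{\theta^j}$ converges to a constant $q_j$ for each $j\ge0$. Assumption (A2) says that the density of $(X,Y)$ relative to $N(0,I_d)$ is asymptotically of the form $\ell_y(\ip\theta x)$. In our two models,
\begin{align*}
\text{(M1):}\quad&\ell_y(u)=\pi_y\exp(c_yu-c_y^2q_0/2),\\
\text{(M2):}\quad&\ell_1(u)=1-\ell_2(u)=F(a_0+u).
\end{align*}
We write $w=\ell_1+\ell_2$.

\subsection{Asymptotically Equivalent Formulation of Risk and CIS}
Let $U$, $S=(S_j)_{j\ge1}$ and $S'=(S'_j)_{j\ge1}$ be centered and jointly Gaussian, with
\begin{equation}\label{eq:cov}
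\E U^2=q_0,\quad \E US_j=\E US'_j=q_j,\quad \E S_iS_j=\E S'_iS'_j=q_{i+j-1},\quad \E S_iS'_j=q_{i+j}.
\end{equation}
Such a family exists by Lemma \ref{lem:gram}. Here $U$ represents the true score of a new subject, and $S,S'$ represent the scores computed by the two laboratories. For a Borel function $p:\mathbb R^{\mathbb N}\to[0,1]$, put
\[
\R(p)=\E\big[\ell_2(U)p(S)+\ell_1(U)\{1-p(S)\}\big],\qquad
\C(p)=\E\big[w(U)\,|p(S)-p(S')|\big].
\]
If $p$ depends on the first $k$ coordinates only, let $\Psi_p$ be the procedure that assigns $x$ to class 1 exactly when
\begin{equation}\label{eq:rule}
p\big(\ip{x}{m_1(\D)},\dots,\ip{x}{m_k(\D)}\big)>H_d(\|x\|^2),
\end{equation}
where $H_d$ is the $\chi^2_d$ distribution function. The right side gives both laboratories the same uniform threshold without a seed.

\begin{theorem}\label{thm:upper}
(Asymptotic Risk and CIS) Assume (A1)--(A2), and let $p$ be a continuous function of finitely many coordinates. Then $\Risk_\theta(\Psi_p)\to\R(p)$ and $\CIS_\theta(\Psi_p)\to\C(p)$ in probability.
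\end{theorem}

\subsection{Stabilized Posterior Classifier}
Let $\R_0=\min_p\R(p)$. For $r\ge\R_0$ and $\lambda\ge0$, consider
\begin{equation}\label{eq:program}
\C^*(r)=\min\{\C(p):\R(p)\le r\},\qquad V(\lambda)=\min_p\{\R(p)+\lambda\C(p)\}.
\end{equation}
The functional $\R$ is affine and $\C$ is convex. By dominated convergence, both are $L^2$-continuous on the weakly compact set of $[0,1]$-valued functions of $S$. They are therefore weakly lower semicontinuous, and the minima are attained. The function $\C^*$ is convex and nonincreasing. Moreover,
\begin{equation}\label{eq:layer}
\R(p)=\int_0^1\R(\ind{p>a})\,da,\qquad \C(p)=\int_0^1\C(\ind{p>a})\,da,
\end{equation}
so indicators suffice in the definition of $V(\lambda)$.

Any minimizer in (\ref{eq:program}) is an $L^2$-limit of Lipschitz functions $p_k:\mathbb R^k\to[0,1]$. The \emph{stabilized posterior} (SP) classifier is $\Psi_{p_k}$, with $k=k_d\to\infty$ sufficiently slowly.

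\section{Theoretical Properties}\label{sec:theory}

\subsection{A Sharp Lower Bound for CIS}
Our main result is that no procedure improves on the rules (\ref{eq:rule}).

\begin{theorem}\label{thm:lower}
(Lower Bound) Assume (A1)--(A2). Let $\Psi_d$ be arbitrary procedures, and suppose that $\Risk(\Psi_d)\to r$ and $\CIS(\Psi_d)\to c$ along a subsequence. Then there is a Borel function $p:\mathbb R^{\mathbb N}\to[0,1]$ with $\R(p)=r$ and $\C(p)\le c$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower}, with a diagonal choice of $k_d$, give the frontier.

\begin{corollary}\label{cor:frontier}
(Exact Frontier) Assume (A1)--(A2). Every sequence of procedures has $\liminf\Risk(\Psi_d)\ge\R_0$. For each $r\ge\R_0$,
\[
\limsup\Risk(\Psi_d)\le r\quad\Longrightarrow\quad\liminf\CIS(\Psi_d)\ge\C^*(r).
\]
The SP classifier has limiting risk at most $r$ and limiting CIS equal to $\C^*(r)$.
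\end{corollary}

The lower bound also applies to the worst case over any parameter sets whose prior probability tends to one. Since Theorem \ref{thm:upper} holds in probability, there are such sets on which SP attains it uniformly.

\subsection{The Frontier for Gaussian Mixtures and Binary Regression}
For $s>0$, define a scalar chain as follows. Let $B_0\sim\mu$. Observe $\sqrt sB_j+N_j$ with fresh standard normal noise $N_j$, and draw $B_{j+1}$ from the posterior under $\mu$ given that observation. Write
\[
Z=\sqrt sB_0+N_0,\qquad e_j(z)=\E[B_j\mid Z=z],\qquad q_0=\E B_0^2 .
\]
For (M2) we need one known result. Let $\bar\ell_y(z;q)=\E\,\ell_y(z+\sqrt{q_0-q}\,N)$.

\begin{pro}\label{pro:known}
\citep[Theorem 2]{B19} In (M2), for almost every $\kappa>0$, the function
\[
q\mapsto\kappa\sum_y\E\big[(\bar\ell_y\log\bar\ell_y)(\sqrt qN;q)\big]
+\inf_{s\ge0}\Big\{\E\log\int e^{\sqrt sZb-sb^2/2}\mu(db)-\frac{sq}2\Big\}
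\]
has a unique maximizer $q^*$ in $[0,q_0]$. Whenever it does, $|\ip{\theta^0}{\theta^1}|\to q^*$ in probability as $n/d\to\kappa$.
\end{pro}

From now on, (M2) includes the condition that $\kappa$ is such a value. Proposition \ref{pro:known} concerns one step of the replication chain. The next theorem determines all steps.

\begin{theorem}\label{thm:models}
(Scalar Formula) In (M1) and (M2), Assumptions (A1)--(A3) hold with
\[
q_j=\E[B_0B_j],\qquad j\ge0,
\]
where
\[
s=\kappa(\pi_1c_1^2+\pi_2c_2^2)\ \text{ in (M1)},\qquad
s=\kappa\sum_y\E\Big[\frac{(\partial_z\bar\ell_y)^2}{\bar\ell_y}(\sqrt{q^*}N;q^*)\Big]\ \text{ in (M2)}.
\]
\end{theorem}

Thus Corollary \ref{cor:frontier} holds in both models, and $\C^*$ is determined by $\mu$, the functions $\ell_y$ and the single number $s$.

\section{Asymptotic Comparisons}\label{sec:compare}

\subsection{Comparison with the Most Accurate Procedure}
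Assumption (A3) asks mainly that $\ell_1/\ell_2$ be increasing. Under it, the function
\[
g(z)=\E[\ell_1(U)-\ell_2(U)\mid S_1=z]
\]
has a unique zero $t$, and $g'(t)>0$. The risk is minimized by $p_0=\ind{S_1>t}$, and we write $\C_0=\C(p_0)$. The weighted vote expected from a replication of this rule depends on two scores only:
\[
h(S_1,S_2)=\E[w(U)\sign(S_1'-t)\mid S].
\]
These facts are verified in Appendix \ref{app:sqrt}.

\begin{theorem}\label{thm:sqrt}
(Square-Root Law) Assume (A1)--(A3), and let
\[
K=\frac{2\,e^{-t^2/(2q_1)}}{\sqrt{2\pi q_1}\;g'(t)}\;\E\big[h(t,S_2)^2\mid S_1=t\big].
\]
Then, as $\Delta\downarrow0$ and $\lambda\downarrow0$,
\[
\C^*(\R_0+\Delta)=\C_0-2\sqrt{K\Delta}+o(\sqrt\Delta),\qquad
V(\lambda)=\R_0+\lambda\C_0-K\lambda^2+o(\lambda^2).
\]
The rule $\ind{g(S_1)+2\lambda h(S_1,S_2)>0}$ attains $V(\lambda)$ up to $o(\lambda^2)$.
\end{theorem}

To this order, optimal stabilization has a simple description. When the evidence about a subject is nearly balanced, follow the label that a replication is expected to give.

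\begin{corollary}\label{cor:K}
(i) In (M1) and (M2), $K>0$ whenever the support of $\mu$ has a finite accumulation point and $\mu$ is not a centered normal law.

(ii) In (M2) with $a_0=0$,
\[
\C_0=\frac1\pi\arccos\frac{q_2}{q_1},\qquad
K=\frac{4}{\pi\sqrt{2\pi q_1}\;g'(0)}\arcsin\frac{q_1q_3-q_2^2}{q_1^2-q_2^2}.
\]

(iii) In (M2) with a centered normal $\mu$, $K=0$ if and only if $a_0=0$.
\end{corollary}

\subsection{Comparison with Linear Classifiers}
For a centered normal prior, problem (\ref{eq:program}) can be solved completely. Nothing does better than moving the intercept of the posterior mean classifier, possibly to different values for different subjects.

\begin{theorem}\label{thm:normal}
(Normal Prior) Consider (M1) or (M2) with $\mu=N(0,q_0)$. For every $\lambda\ge0$, the value $V(\lambda)$ is attained by a rule $\ind{S_1>z}$ with $z\in[-\infty,\infty]$. Hence every value $\C^*(r)$ is attained by a convex combination of such rules.

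In (M1), the same $\C^*$ is the minimax frontier over the sphere. That is, Corollary \ref{cor:frontier} holds with $\Risk$ and $\CIS$ replaced by the suprema of $\Risk_\theta$ and $\CIS_\theta$ over $\|\theta\|^2=q_0$.
\end{theorem}

\begin{corollary}\label{cor:probit}
Consider probit regression with $a_0=0$ and $\mu=N(0,q_0)$. Let $\rho=sq_0/(1+sq_0)$ and
\[
\alpha_1=\arcsin\sqrt{\frac{\rho q_0}{1+q_0}},\qquad
\alpha_2=\arcsin\sqrt{\frac{1-\rho}2},\qquad
\mathcal T_z(\alpha)=\frac1\pi\int_0^\alpha e^{-z^2/(2\cos^2v)}\,dv.
\]
On $[\R_0,1/2]$, the frontier is the lower convex envelope of the points
\[
\big(\tfrac12-\mathcal T_z(\alpha_1),\ 2\mathcal T_z(\alpha_2)\big),\qquad z\in[0,\infty].
\]
It is the straight line $\C^*(r)=\C_0(\frac12-r)/(\frac12-\R_0)$ if and only if
\[
\rho\ge\frac{1+q_0}{1+3q_0}.
\]
\end{corollary}

The straight line is what one gets by ignoring the data for a fixed fraction of the subjects. Beyond the threshold, no form of regularization, rounding or aggregation improves on this.

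\subsection{Comparison with Constant Classifiers}
At the other end of the frontier, vanishing instability rules out learning.

\begin{corollary}\label{cor:zero}
Consider (M1) or (M2), and let $\mu$ have mean zero. If $\CIS(\Psi_d)\to0$, then $\liminf\Risk(\Psi_d)\ge\min_y\E\,\ell_y(U)$, the limiting risk of the best constant classifier.
\end{corollary}

\section{Adaptation to an Unknown Prior}\label{sec:adapt}
In (M1) the prior can be dispensed with. Fix $\lambda\ge0$ and $M>0$, and treat $\pi_y$, $c_y$ and $s$ as known. Let $\beta\in[-M,M]^d$ be nonrandom, with empirical distribution $\mu_\beta$, and write
\[
L_\beta(\Psi)=\Risk_{\beta/\sqrt d}(\Psi)+\lambda\CIS_{\beta/\sqrt d}(\Psi).
\]
Call $\Psi$ \emph{symmetric} if its predictions are unchanged when one permutation is applied to the coordinates of all training and test features. We compete with the best symmetric procedure chosen with knowledge of $\beta$. This is the compound decision benchmark of \citet{R51}; see \citet{GR09} for estimation and \citet{GP09} for empirical Bayes classification.

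A subscript $\mu$ now marks dependence on a law on $[-M,M]$, with point masses allowed. Let $\mathcal F_k$ be the set of $k$-Lipschitz functions $\mathbb R^k\to[0,1]$, and let $\gamma_k=N(0,I_k)$.

\medskip
\noindent\textit{Algorithm 1} (procedure $\widehat\Psi_k$).

\textit{Step 1.} Compute $\mathbf Z=(Z_1,\dots,Z_d)=\sum_ic_{Y_i}X_i/(\sum_ic_{Y_i}^2)^{1/2}$, with $0/0=0$.

\textit{Step 2.} Choose a law $\widehat\mu$ on $[-M,M]$ that minimizes, to within $1/d$, the Kolmogorov distance between the law of $Z$ under $\widehat\mu$ and the empirical law of the $Z_i$. The choice is a measurable function of that empirical law.

\textit{Step 3.} Let $\widehat p$ minimize $\R_{\widehat\mu}(p)+\lambda\C_{\widehat\mu}(p)+k^{-1}\int p^2d\gamma_k$ over $\mathcal F_k$.

\textit{Step 4.} Apply (\ref{eq:rule}) with $\widehat p$ and with $\widehat m_j=d^{-1/2}(e_{j,\widehat\mu}(Z_i))_{i\le d}$.

\begin{theorem}\label{thm:adapt}
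(Adaptation) There is a sequence $k_d\to\infty$ such that, uniformly over $\beta\in[-M,M]^d$,
\[
L_\beta(\widehat\Psi_{k_d})=V_{\mu_\beta}(\lambda)+o(1)=\inf_{\Psi\text{ symmetric}}L_\beta(\Psi)+o(1).
\]
\end{theorem}

Each laboratory estimates its own $\widehat\mu$, so the theorem accounts for the instability of that step.

\section{Conclusion}\label{sec:conclusion}
In the models studied here, the optimal risk depends on the data only through $q_1$, whereas the price of stability is determined by the whole sequence $(q_j)$. The SP classifier pays exactly this price. Stability is cheap when the data carry information about the outcome of a replication beyond the analyst's own score. For balanced regression with a centered normal prior there is no such information, and the square-root gain disappears.

The results are asymptotic and use Gaussian features. We give no rate for $k_d$. In regression the vectors $m_j$ may be hard to compute, and the frontier for polynomial-time procedures could differ from $\C^*$. Adaptation in regression and the multi-category case remain open.

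\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\Roman{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\subsection{Assumptions (A1)--(A3)}\label{app:ass}
Let $G\sim\gamma_d=N(0,I_d)$ be independent of the chain and the seed.

(A1) For each $j\ge0$ there is a constant $q_j$ with $\E|\ip{\theta^0}{\theta^j}-q_j|\to0$.

(A2) $P_\theta(dx\times\{y\})=f_\theta(x,y)\gamma_d(dx)$. There are continuous functions $\ell_1,\ell_2>0$ with $\E\,w(\sqrt{q_0}N)=1$ such that $f_\theta(G,y)-\ell_y(\ip\theta G)\to0$ in probability for $y=1,2$.

(A3) The ratio $\ell_1/\ell_2$ is strictly increasing and takes the value $1$. Also $w(u)\le Ce^{C|u|}$ for some $C$, and $q_2<q_1$.

The transition operator of $(\theta^j)$ is $A^*A$, where $A$ is conditional expectation given the sample. It is a positive semidefinite contraction. By the spectral theorem, $\E\ip{\theta^0}{\theta^j}$ is the $j$th moment of a measure on $[0,1]$, and hence so is $q_j$. Thus $q_2<q_1$ implies $0<q_3<q_2<q_1<q_0$.

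\subsection{Two Lemmas}
Extend the chain to negative indices. Note that $(\D,\theta,\D')$ has the law of $(\D^0,\theta^1,\D^1)$.

\begin{lemma}\label{lem:gram}
Under (A1), for $a\le b$ and $i,j\ge1$, the following limits hold in $L^1$:
\begin{gather*}
\ip{m_i(\D^a)}{m_j(\D^b)}\to q_{i+j-1+b-a},\\
\ip{\theta^a}{m_j(\D^b)}\to q_{j+b-a},\qquad
\ip{m_i(\D^a)}{\theta^{b+1}}\to q_{i+b-a}.
\end{gather*}
In particular, the Gram matrix of $\theta$, $(m_j(\D))_{j\le k}$ and $(m_j(\D'))_{j\le k}$ converges to (\ref{eq:cov}).
\end{lemma}

\noindent\textit{Proof.} By reversibility, $m_i(\D^a)=\E[\theta^{a+1-i}\mid\D^a]$. The Markov property then gives
\begin{align*}
\ip{m_i(\D^a)}{m_j(\D^b)}&=\E[\ip{\theta^{a+1-i}}{\theta^{b+j}}\mid\D^a,\D^b],\\
\ip{\theta^a}{m_j(\D^b)}&=\E[\ip{\theta^a}{\theta^{b+j}}\mid\theta^a,\D^b].
\end{align*}
Conditional expectation is a contraction in $L^1$, so the first two limits follow from (A1). The third is the time reversal of the second. \hfill$\blacksquare$

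\begin{lemma}\label{lem:proj}
Let $W,\widetilde W$ be random matrices with a fixed number of columns, conditionally i.i.d.\ given a $\sigma$-field $\mathcal G$. Let $G$ be a standard Gaussian vector independent of $(\mathcal G,W,\widetilde W)$. Suppose $W^TW\to\Sigma$ and $W^T\widetilde W\to0$ in probability. Then the conditional law of $W^TG$ given $(\mathcal G,G)$ converges weakly, in probability, to $N(0,\Sigma)$.
\end{lemma}

\noindent\textit{Proof.} Fix a vector $a$, and put $v=Wa$, $\widetilde v=\widetilde Wa$ and $\varsigma=a^T\Sigma a$. Integrating over $G$ first,
\[
\E\big|\E[e^{\mathrm i\ip vG}\mid\mathcal G,G]-e^{-\varsigma/2}\big|^2
=\E e^{-\|v-\widetilde v\|^2/2}-2e^{-\varsigma/2}\E e^{-\|v\|^2/2}+e^{-\varsigma}\to0.
\]
So the conditional characteristic function converges in probability at every $a$, which gives the claim. \hfill$\blacksquare$

\medskip
We also use the following remark. Suppose $v,\widetilde v$ are conditionally i.i.d.\ given $\mathcal G$, with $\|v\|^2\to\alpha$ and $\ip v{\widetilde v}\to\alpha'$ in $L^1$. Let $\bar v=\E[v\mid\mathcal G]$. Taking conditional expectations gives
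\begin{equation}\label{eq:center}
\ip v{\bar v}\to\alpha',\quad\|\bar v\|^2\to\alpha',\quad
\|v-\bar v\|^2\to\alpha-\alpha',\quad\ip{v-\bar v}{\widetilde v-\bar v}\to0 .
\end{equation}
Hence Lemma \ref{lem:proj} applies to $v-\bar v$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We show that the error and disagreement probabilities given $(\theta,\D,\D')$ converge in probability. They are bounded, so the same then holds given $\theta$.

Place all dimensions on one probability space and pass to a subsequence. We may assume that, almost surely, the Gram matrix in Lemma \ref{lem:gram} converges and
\[
\int\min\{1,|f_\theta(x,y)-\ell_y(\ip\theta x)|\}\,\gamma_d(dx)\to0.
\]
Fix such a realization, so that only $G$ is random. The variable $\tau=H_d(\|G\|^2)$ is uniform and independent of $G/\|G\|$, and $\|G\|/\sqrt d\to1$. Hence $\tau$, the projections of $G$ on $\theta,m_j(\D),m_j(\D')$, and the weights $f_\theta(G,y)$ converge jointly in law to $\tau$, $(U,S_j,S_j')$ and $\ell_y(U)$. In the limit $\tau$ is independent of the other variables.

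The sum $f_\theta(G,1)+f_\theta(G,2)$ is nonnegative with mean one, and so is its limit. The weights are therefore uniformly integrable. Also $\mathbb P\{p(S)=\tau\}=0$. Hence the error probability tends to $\R(p)$, and the disagreement probability tends to
\[
\E\big[w(U)\,|\ind{p(S)>\tau}-\ind{p(S')>\tau}|\big]=\C(p).
\]

The argument used the vectors $m_j$ only through their limiting Gram matrix. It is also unchanged if each run replaces $p$ by a random function that converges to $p$ locally uniformly in probability. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}
\textit{Step 1: a limit experiment.} Take $(\D,\theta,\D')=(\D^0,\theta^1,\D^1)$. Let $\xi_d=\ind{\widehat\phi(G)=1}$ and $\xi'_d=\ind{\widehat\phi'(G)=1}$. Along a further subsequence,
\[
\Big(\ip{\theta^1}G,\ (\ip{m_j(\D^0)}G)_{j\ge1},\ (\ip{m_j(\D^1)}G)_{j\ge1},\ \xi_d,\ \xi_d'\Big)
\]
converges in law, in the product topology, to some $(U,S,S',\xi,\xi')$. By Lemma \ref{lem:gram}, $(U,S,S')$ is the Gaussian family (\ref{eq:cov}). The limit law is invariant under exchanging $(S,\xi)$ with $(S',\xi')$. The weights $f_\theta(G,y)$ are uniformly integrable, as in Appendix \ref{app:upper}. Therefore
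\begin{equation}\label{eq:rc}
r=\E[\ell_2(U)\xi+\ell_1(U)(1-\xi)],\qquad c=\E[w(U)|\xi-\xi'|].
\end{equation}

\textit{Step 2: the forecast errors are independent of the decision.} Define
\[
v_0=\theta^1,\quad v_j=m_j(\D^1),\qquad \widetilde v_0=\theta^0,\quad\widetilde v_j=m_j(\D^{-1})\qquad(j\ge1).
\]
Fix $k$. Let $W$ have columns $v_j-m_{j+1}(\D^0)$ for $0\le j\le k$, and define $\widetilde W$ in the same way from the $\widetilde v_j$. By reversibility, $W$ and $\widetilde W$ are conditionally i.i.d.\ given $\mathcal G=\sigma(\D^0,\omega)$. By (A1) and Lemma \ref{lem:gram}, $W^TW$ converges, and each of
\[
\ip{\widetilde v_i}{v_j},\quad\ip{\widetilde v_i}{m_{j+1}(\D^0)},\quad
\ip{m_{i+1}(\D^0)}{v_j},\quad\ip{m_{i+1}(\D^0)}{m_{j+1}(\D^0)}
\]
tends to $q_{i+j+1}$. Hence $W^T\widetilde W\to0$.

By Lemma \ref{lem:proj}, the conditional law of $W^TG$ given $(\mathcal G,G)$ has a nonrandom limit. The decision $\xi_d$ and all the scores $\ip{m_j(\D^0)}G$ are functions of $(\D^0,\omega,G)$. Since $k$ is arbitrary, it follows that
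\begin{equation}\label{eq:indep}
(U-S_1,\ S_1'-S_2,\ S_2'-S_3,\dots)\quad\text{is independent of}\quad(S,\xi).
\end{equation}

\textit{Step 3: averaging.} Let $p(S)=\E[\xi\mid S]$. By (\ref{eq:indep}), $\E[\xi\mid U,S,S']=p(S)$. By the exchange symmetry, $\E[\xi'\mid U,S,S']=p(S')$ with the same $p$. Condition on $(U,S,S')$ in (\ref{eq:rc}). This gives $r=\R(p)$, and Jensen's inequality gives $c\ge\C(p)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:models}}\label{app:models}
Since $\|\theta\|^2\to q_0$, (A2) holds in both models. The conditions on $\ell_y$ in (A3) are immediate. As $\mu$ is not a point mass, $e_1'(z)=\sqrt s\,\mathrm{Var}(B_0\mid Z=z)>0$. If $Z'$ is a second noisy observation of $B_0$, then
\[
\E B_0B_1-\E B_0B_2=\tfrac12\E\{e_1(Z)-e_1(Z')\}^2>0.
\]
It remains to prove (A1) with $q_j=\E B_0B_j$.

\medskip
\noindent\textbf{Model (M1).} The law of the labels does not depend on $\theta$. Condition on the labels in $\D^0,\dots,\D^{j-1}$. In $\D^a$, the statistic $\mathbf Z$ of Algorithm 1 is sufficient. Its law is $N(\sqrt{s_a}\beta^a,I_d)$, where $s_a=d^{-1}\sum_ic_{Y_i}^2\to s$ in probability. So the $d$ coordinates follow i.i.d.\ scalar chains with parameters $s_0,\dots,s_{j-1}$. By Scheff\'e's lemma, the law of such a chain is continuous in its parameters in total variation. The products $\beta_i^0\beta_i^j$ have bounded moments, and Chebyshev's inequality gives (A1). This argument also covers point masses.

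\medskip
\noindent\textbf{Model (M2).} Write $q=q^*$ and $\psi_y=\log\ell_y$. For both links, the first three derivatives of $\psi_y$ grow at most polynomially. Steps 1 and 2 apply to every sequence with $n/d\to\kappa$, and hence also after deleting two observations or two features.

\textit{Step 1: $\ip{\theta^0}{\theta^1}\to q$ in $L^1$.} We must remove the absolute value in Proposition \ref{pro:known}, so assume $q>0$. Draw $\vartheta_1,\vartheta_2,\dots$ independently from the posterior given $\D$. Consider a subsequential limit in law of the array $(\ip{\vartheta_a}{\vartheta_b})$. It is positive semidefinite, and its law is invariant under permutations of the indices. Its diagonal entries are $q_0$ and its other entries are $\pm q$.

The Dovbysh--Sudakov theorem \citep{P10} states that the off-diagonal part of such an array has the law of $(\ip{\zeta_a}{\zeta_b})$, where the $\zeta_a$ are i.i.d.\ from a random probability measure on a separable Hilbert space. By continuity, $|\ip\zeta{\zeta'}|=q$ for all $\zeta,\zeta'$ in the support of this measure, including $\zeta=\zeta'$. Equality in the Cauchy--Schwarz inequality shows that the support is $\{\zeta\}$ or $\{\zeta,-\zeta\}$.

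Suppose the second case has probability greater than some $\epsilon>0$, and fix $k$. With probability greater than $\epsilon$, a sufficiently long initial segment of $(\zeta_a)$ contains $k$ terms of each sign. In the limit array, the average of the corresponding $2k$ posterior draws has squared norm $(q_0-q)/(2k)$. So for large $d$ in the subsequence, with probability greater than $\epsilon$, some average of $2k$ draws from this segment has squared norm below $q_0/k$.

Now let $v=n^{-1}\sum_iX_i\ind{Y_i=1}$. Then $\E\|v\|^2\le1+d/n$. Each $(\vartheta_a,\D)$ has the law of $(\theta,\D)$, so $\ip v{\vartheta_a}\to\E[U\ell_1(U)]>0$ in probability. Hence $\|v\|\ge c\sqrt k$ with probability at least $\epsilon/2$, where $c>0$ does not depend on $k$. For large $k$ this is a contradiction. Thus the limit overlap is $q$, and bounded moments give convergence in $L^1$.

\textit{Step 2: the overlap of the likelihood scores.} For the observations in $\D^0$, put
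\[
A_i=\psi'_{Y_i}(\ip{X_i}{\theta^0})\,\psi'_{Y_i}(\ip{X_i}{\theta^1}).
\]
We show that $d^{-1}\sum_iA_i\to s$ in $L^2$. The $A_i$ are exchangeable. They have bounded moments, because $(\theta^1,\D^0)$ has the law of $(\theta^0,\D^0)$. It therefore suffices to show that $(A_1,A_2)$ converges in law to two independent variables with mean $s/\kappa$.

Let $\D^-$ be $\D^0$ without its first two observations, and let $m^-=\E[\theta^0\mid\D^-]$. Let $Q$ be the conditional law of $(\ip{X_i}{\theta^0})_{i=1,2}$ given $(\D^-,X_1,X_2)$. Apply Step 1, (\ref{eq:center}) and Lemma \ref{lem:proj}, with $G=(X_1,X_2)\in\mathbb R^{2d}$ and with columns $(\theta^0-m^-,0)$ and $(0,\theta^0-m^-)$. The random measure $Q$ then converges in law to $N(z,(q_0-q)I_2)$, where $z\sim N(0,qI_2)$.

For $y\in\{1,2\}^2$ and $u\in\mathbb R^2$, write $\ell_y(u)=\ell_{y_1}(u_1)\ell_{y_2}(u_2)$. Given $(\D^-,X_1,X_2)$, Bayes' formula shows that the two labels, the two projections of $\theta^0$ and the two projections of $\theta^1$ have joint law
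\[
\frac{\ell_y(u)\,\ell_y(u')\,Q(du)\,Q(du')}{\int\ell_y\,dQ}.
\]
This law is weakly continuous in $Q$, since $\ell_y$ is bounded, continuous and positive. In the limit it factorizes over the two observations. As $\ell_y\psi_y'=\ell_y'$, the limit of each $A_i$ has mean
\[
\sum_y\E\big[(\partial_z\bar\ell_y)^2(\sqrt qN;q)/\bar\ell_y(\sqrt qN;q)\big]=s/\kappa .
\]

\textit{Step 3: the experiment for two coefficients.} Split $\beta=(b,\beta^\circ)$ and $X_i=(\widetilde X_i,X_i^\circ)$, with $b,\widetilde X_i\in\mathbb R^2$. Let $\widetilde X$ be the $n\times2$ matrix with rows $\widetilde X_i$. Let $\mathbb P_b$ be the law of $(\beta^\circ,\D)$ given $b$.

Define a reference law $\mathbb Q$ in the same way, but generate $Y_i$ from the index $u_i=\ip{X_i^\circ}{\beta^\circ}/\sqrt{d-2}$. Under $\mathbb Q$, the sample $\D^\circ=(X_i^\circ,Y_i)_{i\le n}$ follows (M2) in dimension $d-2$, and $\widetilde X$ is independent of $(\beta^\circ,\D^\circ)$. Put
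\[
\sigma=d^{-1/2}(\psi'_{Y_i}(u_i))_{i\le n},\qquad
\bar\sigma=\E_{\mathbb Q}[\sigma\mid\D^\circ],\qquad
\widetilde Z=\widetilde X^T\bar\sigma/\|\bar\sigma\|,
\]
using a fixed unit vector in place of $\bar\sigma/\|\bar\sigma\|$ if $\bar\sigma=0$. Then $\widetilde Z$ is a function of $\D$, and it is $N(0,I_2)$ under $\mathbb Q$. The law of large numbers, Step 2 and (\ref{eq:center}) give, under $\mathbb Q$,
\begin{equation}\label{eq:sigma}
\|\sigma\|^2\to\iota:=\kappa\sum_y\E\frac{\ell_y'(U)^2}{\ell_y(U)},\qquad
\ip\sigma{\bar\sigma}\to s,\qquad\|\bar\sigma\|^2\to s .
\end{equation}

Fix $b$. The true index is $u_i+\delta_i$, where $\delta_i=\ip{\widetilde X_i}b/\sqrt d+(\sqrt{1-2/d}-1)u_i$. Expand
\[
\log\frac{d\mathbb P_b}{d\mathbb Q}=\sum_i\{\psi_{Y_i}(u_i+\delta_i)-\psi_{Y_i}(u_i)\}
\]
under $\mathbb Q$. The linear term is $\sigma^T\widetilde Xb+O_P(\sqrt n/d)$, since the variables $u_i\psi'_{Y_i}(u_i)$ are independent and centered given $\beta^\circ$. The quadratic term tends to $-\iota\|b\|^2/2$, since $\sum_y\ell_y\psi_y''=-\sum_y(\ell_y')^2/\ell_y$. The remainder is $O_P(nd^{-3/2})$. Hence
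\[
\frac{d\mathbb P_b}{d\mathbb Q}=\Lambda_b+o_P(1),\qquad
\Lambda_b=\exp\big(\sigma^T\widetilde Xb-\|\sigma\|^2\|b\|^2/2\big).
\]
Both densities have mean one. Also $\Lambda_b$ converges in law to a variable of mean one, so it is uniformly integrable. Thus $\E_{\mathbb Q}(\Lambda_b-d\mathbb P_b/d\mathbb Q)_+\to0$, that is, $\|\mathbb P_b-\Lambda_b\mathbb Q\|_{TV}\to0$. This has two consequences.

First, under $\Lambda_b\mathbb Q$ the pair $(\beta^\circ,\D^\circ)$ keeps its law, and $\widetilde X$ equals $\sigma b^T$ plus independent standard Gaussian noise. Given that pair, $\widetilde Z\sim N(b\ip\sigma{\bar\sigma}/\|\bar\sigma\|,I_2)$. Use (\ref{eq:sigma}), and integrate over $b\sim\mu^{\otimes2}$ by bounded convergence. This gives, in the true model,
\begin{equation}\label{eq:forward}
\E\big\|\mathrm{Law}(\widetilde Z\mid\beta)-N(\sqrt s\,b,I_2)\big\|_{TV}\to0 .
\end{equation}

Second, apply Lemma \ref{lem:proj} under $\mathbb Q$, with $\mathcal G$ generated by $\D^\circ$ and with $\widetilde X$ as the Gaussian vector. The law of $(\sigma-\bar\sigma)^T\widetilde Xb$ given $\D$ tends in probability to $N(0,(\iota-s)\|b\|^2)$. Fatou's lemma and (\ref{eq:sigma}) yield
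\[
\E_{\mathbb Q}[\Lambda_b\mid\D]\ge\exp\big(\sqrt s\ip b{\widetilde Z}-s\|b\|^2/2\big)-o_P(1).
\]
The left side and the exponential both have mean one, and the law of the exponential does not depend on $d$. So their difference tends to zero in $L^1(\mathbb Q)$. After integrating over $b$, the true law of $(b,\D)$ is within $o(1)$ in total variation of
\[
\exp\big(\sqrt s\ip b{\widetilde Z}-s\|b\|^2/2\big)\,\mu^{\otimes2}(db)\,\mathbb Q(d\D).
\]
Under this last law, the posterior of $b$ is a product of two scalar posteriors $\mu(\cdot\mid\widetilde Z_i)$. Hence
\begin{equation}\label{eq:backward}
\E\big\|\mathrm{Law}(b\mid\D)-\mu(\cdot\mid\widetilde Z_1)\otimes\mu(\cdot\mid\widetilde Z_2)\big\|_{TV}\to0 .
\end{equation}

\textit{Step 4: iteration.} Let $T$ be the transition kernel of $(B_j)$, and let $b^a$ be the first two coordinates of $\beta^a$. Together, (\ref{eq:forward}) and (\ref{eq:backward}) give
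\[
\E\big\|\mathrm{Law}(b^1\mid\beta^0)-T^{\otimes2}(b^0,\cdot)\big\|_{TV}\to0 .
\]
The conditioning is on the whole vector $\beta^0$, so stationarity and the Markov property allow us to iterate. Thus $(b^0,\dots,b^j)$ converges in total variation to two independent scalar chains. The coordinates are exchangeable and have bounded moments. The first two moments of $\ip{\theta^0}{\theta^j}$ therefore tend to $\E B_0B_j$ and $(\E B_0B_j)^2$. This proves (A1). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}
\textit{Step 1: the functions $g$ and $h$.} By (\ref{eq:cov}), the pair $(U-S_1,S_1'-S_2)$ is independent of $S$. Its variances are $v=q_0-q_1>0$ and $q_1-q_3>0$. Hence $\R(p)=\E\ell_1(U)-\E[g(S_1)p(S)]$.

Let $\ell_1(u_0)=\ell_2(u_0)$. Up to a smooth positive factor, $g(z)$ equals
\[
\int(\ell_1-\ell_2)(u)\,e^{z(u-u_0)/v}\,e^{-u^2/(2v)}\,du .
\]
Since $\ell_1-\ell_2$ has the sign of $u-u_0$, this integral has a positive derivative in $z$ and tends to $\pm\infty$ as $z\to\pm\infty$. So $g$ has a unique zero $t$, $g'(t)>0$, and $p_0$ is the almost surely unique minimizer of $\R$.

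Let $\bar w(z)=\E[w(U)\mid S_1=z]$. The ratio $g/\bar w$ is the mean of the increasing function $(\ell_1-\ell_2)/w$ in an exponential family with parameter $z/v$. It is therefore nondecreasing, and for some $c>0$,
\begin{equation}\label{eq:g}
|g(z)|\ge c\,\bar w(z)\min\{|z-t|,1\}\qquad\text{for all }z.
\end{equation}
Finally,
\[
h(z_1,z_2)=\E\big[w(z_1+U-S_1)\sign(z_2+S_1'-S_2-t)\big].
\]
This function is continuous, strictly increasing in $z_2$, and satisfies $|h|\le\bar w(z_1)$.

\textit{Step 2: expansion of $V$.} By (\ref{eq:layer}) it suffices to consider indicators $p$. Put $\delta=(p-p_0)(S)$ and $\delta'=(p-p_0)(S')$. Then $\delta=|\delta|\sign(t-S_1)$ almost surely. Using $|a-a'|=a+a'-2aa'$ on $\{0,1\}$, we get
\[
\R(p)-\R_0=\E|g\delta|,\qquad \C_0-\C(p)=2\E[h\delta]+2\E[w(U)\delta\delta'],
\]
where $g=g(S_1)$ and $h=h(S_1,S_2)$.

Since $0<q_2<q_1$, the pair $(S_1,S_1')$ has a bounded density. Also $\E[w(U)\mid S_1,S_1']$ is locally bounded. For $\eta\le1$, split according to whether both $S_1$ and $S_1'$ lie within $\eta$ of $t$. By (\ref{eq:g}),
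\[
\E[w(U)|\delta\delta'|]\le C\eta^2+2\E\big[\bar w(S_1)|\delta|\ind{|S_1-t|>\eta}\big]\le C\eta^2+C\eta^{-1}\E|g\delta| .
\]
Take $\eta=\lambda^{3/4}$ and optimize $|\delta|\in\{0,1\}$ pointwise. Up to $O(\lambda^{5/2})$, the quantity $D(\lambda)=\R_0+\lambda\C_0-V(\lambda)$ lies between the two numbers
\[
\E\big(2\lambda h\sign(t-S_1)-(1\pm C\lambda^{1/4})|g|\big)_+ .
\]
For small $\lambda$, (\ref{eq:g}) shows that the integrand vanishes unless $|S_1-t|\le C\lambda$. Substitute $S_1=t+\lambda x$ and use dominated convergence, together with
\[
\int\big(2h\sign(-x)-g'(t)|x|\big)_+dx=2h^2/g'(t).
\]
Both numbers equal $K\lambda^2+o(\lambda^2)$.

The rule $\ind{g+2\lambda h>0}$ maximizes $2\lambda\E[h\delta]-\E|g\delta|$. Its $\delta$ is supported on $|S_1-t|\le C\lambda$, so its cross term contributes $O(\lambda^3)$. It therefore attains $V(\lambda)$ up to $o(\lambda^2)$.

\textit{Step 3: inversion.} The function $\Gamma(\Delta)=\C_0-\C^*(\R_0+\Delta)$ is nonnegative, nondecreasing and concave, and $D(\lambda)=\sup_{\Delta\ge0}\{\lambda\Gamma(\Delta)-\Delta\}$. Hence, for $\Delta>0$,
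\[
\Gamma(\Delta)=\inf_{\lambda>0}\frac{\Delta+D(\lambda)}\lambda .
\]
Taking $\lambda=a\sqrt\Delta$ and then optimizing over $a>0$ gives $\limsup\Gamma(\Delta)/\sqrt\Delta\le2\sqrt K$.

For the reverse bound we may assume $K>0$. Given $\epsilon\in(0,K)$, choose $\lambda_0$ such that $D(\lambda)\ge(K-\epsilon)\lambda^2$ on $(0,\lambda_0]$. On that interval the ratio is at least $2\sqrt{(K-\epsilon)\Delta}$. Beyond it the ratio is at least $D(\lambda_0)/\lambda_0>0$, because $D(\lambda)/\lambda$ is nondecreasing. Let $\Delta\downarrow0$ and then $\epsilon\downarrow0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:normal}}
We first extend the scalar formula to priors that are close to a product.

\begin{lemma}\label{lem:transfer}
In (M1), let $\mu$ be normal or compactly supported. Give $\beta$ a prior $\Pi$ with $\|\beta\|\le C\sqrt d$. Suppose $\beta$ can be coupled with a vector $\bar\beta$, whose law is at most $2\mu^{\otimes d}$, so that $\|\beta-\bar\beta\|\le\epsilon_d\sqrt d$ with $\epsilon_d\to0$. Then (A1)--(A2) hold for $\Pi$, with the same $q_j$ and $\ell_y$ as for $\mu^{\otimes d}$.
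\end{lemma}

\noindent\textit{Proof.} Condition on the labels as in Appendix \ref{app:models}, with $s_a\to s$. Let $\varphi_a(z,\beta)$ be the density of $N(\sqrt{s_a}\beta,I_d)$. Let $\chi_a$ and $\bar\chi_a$ be its mixtures under $\Pi$ and $\mu^{\otimes d}$. The chain has law
\[
\prod_{a\le j}\Pi(d\beta^a)\prod_{a<j}\frac{\varphi_a(z^a,\beta^a)\varphi_a(z^a,\beta^{a+1})}{\chi_a(z^a)}\,dz^a .
\]
With probability tending to one, $\|z^a\|\le C'\sqrt d$ and $\bar\chi_a(z^a)\le d\,\chi_a(z^a)$ for all $a<j$. The second bound follows from Markov's inequality. On this event, replacing each $\beta^a$ by a coupled $\bar\beta^a$ changes each $\varphi_a$ by a factor $e^{o(d)}$ and changes the overlap by $o(1)$. Write $\bar{\mathbb P}$ for the chain under the product prior. For each $\epsilon>0$,
\[
\mathbb P\{|\ip{\theta^0}{\theta^j}-q_j|>2\epsilon\}\le o(1)+2^{j+1}d^{\,j}e^{o(d)}\,\bar{\mathbb P}\{|\ip{\theta^0}{\theta^j}-q_j|>\epsilon\}.
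\]
Under $\bar{\mathbb P}$ the overlap is an average of $d$ i.i.d.\ subexponential variables with mean $q_j+o(1)$. By Bernstein's inequality, the last probability is at most $e^{-cd}$ for large $d$. The overlap under $\Pi$ is bounded, so (A1) follows. Its case $j=0$ gives (A2). \hfill$\blacksquare$

\medskip
Now let $\mu=N(0,q_0)$ and $\rho=sq_0/(1+sq_0)$. Then $q_j=q_0\rho^j$, so $S_j=\rho^{j-1}S_1$ and $\mathrm{corr}(S_1,S_1')=\rho$. By (\ref{eq:layer}), only rules $\ind{S_1\in A}$ with $A\subset\mathbb R$ need be considered.

Let $J(a)$ be the probability that exactly one of $S_1,S_1'$ falls in a half-line of probability $a$. The inequality of \citet{B85} states that this probability is at least $J(a)$ for every Borel set of probability $a$. Differentiation gives
\[
J'(\Phi(z))=2-4\Phi\big(z\sqrt{(1-\rho)/(1+\rho)}\big),
\]
where $\Phi$ is the standard normal distribution function. So $J$ is concave.

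In (M2), $w=1$ and $g$ is increasing. Replacing $A$ by the right half-line of the same probability therefore increases neither $\R$ nor $\C$.

In (M1), weighting by $\ell_y(U)/\pi_y$ shifts both $S_1$ and $S_1'$ by $c_yq_1$ and preserves their covariance. With $a_y=\mathbb P(S_1+c_yq_1\in A)$, Borell's inequality gives
\[
\R+\lambda\C\ge\pi_1(1-a_1)+\pi_2a_2+\lambda\{\pi_1J(a_1)+\pi_2J(a_2)\},
\]
with equality for half-lines. Fix $a_2$. By the Neyman--Pearson lemma, $a_1$ lies between its values for the left and the right half-line with that $a_2$. The bound is concave in $a_1$, so one of these two half-lines is at least as good as $A$. A left half-line has $a_1\le a_2$, and hence risk at least $\min_y\pi_y$. It is no better than a constant rule. This proves the claim about $V(\lambda)$.

The pairs $(\R,\C)$ of the threshold rules form a compact set. By (\ref{eq:layer}), convex combinations of these rules realize its convex hull. This hull gives the same minimum of $\R+\lambda\C$ as the set of all rules, for every $\lambda\ge0$. By separation, every attainable pair is dominated by a point of the hull.

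For the minimax claim, let $\Pi$ be uniform on $\|\beta\|^2=q_0d$. Draw $\bar\beta$ from $\mu^{\otimes d}$ conditioned on $|\|\bar\beta\|-\sqrt{q_0d}|\le d^{1/4}$, and let $\beta$ be its radial projection. By Lemma \ref{lem:transfer}, Corollary \ref{cor:frontier} holds for $\Pi$ with the same $\C^*$. A supremum is at least the prior average, which gives the lower bound. Under $\Pi$ the maps $m_j$ commute with rotations. So the risk and CIS of SP are constant on the sphere, and the bound is attained. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:adapt}}
Write $L_\mu(p)=\R_\mu(p)+\lambda\C_\mu(p)$ and $V_\mu=V_\mu(\lambda)$. The laws on $[-M,M]$ form a compact set in the weak topology.

\textit{Step 1: lower bound.} Let $\mu_\beta\to\mu$ along a sequence of dimensions, and let $\Pi$ be uniform on the permutations of $\beta$. Choose $\epsilon_d\to0$ so that, with probability at least $1/2$, the empirical law of a draw from $\mu^{\otimes d}$ is within quadratic Wasserstein distance $\epsilon_d$ of $\mu_\beta$. Draw $\bar\beta$ conditioned on this event. Arrange the entries of $\beta$ in the same order as those of $\bar\beta$, breaking ties at random. This coupling satisfies Lemma \ref{lem:transfer}.

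For a symmetric procedure, $L_\beta$ equals its average under $\Pi$. So Theorem \ref{thm:lower} gives
\begin{equation}\label{eq:sym}
\liminf\ \inf_{\Psi\text{ symmetric}}L_\beta(\Psi)\ge V_\mu .
\end{equation}

\textit{Step 2: fixed $k$.} By Bayes' formula and induction on $j$, the functions $e_{j,\mu}(z)$ are bounded by $M$ and jointly continuous in $(\mu,z)$. Hence each $q_j$ is continuous in $\mu$. The set $\mathcal F_k$ is convex and is compact under locally uniform convergence, and $L_\mu(p)$ is jointly continuous in $\mu$ and $p\in\mathcal F_k$. The objective in Step 3 of Algorithm 1 is strictly convex. Its minimizer $p_{k,\mu}$ is therefore unique, and by compactness it is continuous in $\mu$.

Let $\mu_\beta\to\mu$, and let primes denote the second run. The empirical law of $(\beta_i,Z_i,Z_i')$ converges in probability to the law of $(B_0,Z,Z')$. The law of $Z$ is a continuous injective function of $\mu$, so both $\widehat\mu$ and $\widehat\mu'$ tend to $\mu$ in probability. It follows that both runs use functions that tend to $p_{k,\mu}$.

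The Gram matrix of $\theta$, $\widehat m_j$ and $\widehat m_j'$ tends to the matrix of second moments of $B_0$, $e_j(Z)$ and $e_j(Z')$. By the Markov property of the scalar chain, this matrix is (\ref{eq:cov}). The last paragraph of Appendix \ref{app:upper} now gives $L_\beta(\widehat\Psi_k)\to L_\mu(p_{k,\mu})$. By compactness,
\begin{equation}\label{eq:fixedk}
\sup_\beta\big|L_\beta(\widehat\Psi_k)-L_{\mu_\beta}(p_{k,\mu_\beta})\big|\to0\qquad\text{for each }k .
\end{equation}

\textit{Step 3: growing $k$.} The functions $V_{k,\mu}=\min_{p\in\mathcal F_k}L_\mu(p)$ are continuous in $\mu$ and decrease to $V_\mu$. So $V_\mu$ is upper semicontinuous. Also
\[
V_\mu\le L_\mu(p_{k,\mu})\le V_{k,\mu}+1/k .
\]

To prove lower semicontinuity, let $\mu_m\to\mu$. By Step 2 we can choose $k_m$, increasing dimensions $d_m$ and vectors $\beta_m\in[-M,M]^{d_m}$ with $\mu_{\beta_m}\to\mu$ and $L_{\beta_m}(\widehat\Psi_{k_m})\le V_{\mu_m}+1/m$. The procedures $\widehat\Psi_k$ are symmetric, so (\ref{eq:sym}) gives $\liminf V_{\mu_m}\ge V_\mu$.

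Thus $V_\mu$ is continuous, and Dini's theorem shows that $V_{k,\mu}\to V_\mu$ uniformly. With (\ref{eq:fixedk}), this proves the first equality of the theorem when $k_d\to\infty$ slowly enough. The second follows from (\ref{eq:sym}), compactness, continuity of $V_\mu$ and the symmetry of $\widehat\Psi_{k_d}$. \hfill$\blacksquare$

\subsection{Proofs of Corollaries \ref{cor:K}--\ref{cor:zero}}
\noindent\textit{Corollary \ref{cor:K}.} Given $S_1=t$, the variable $S_2$ is normal with mean $tq_2/q_1$ and variance $q_3-q_2^2/q_1$. Since $h$ is strictly increasing in its second argument, $K=0$ forces $q_1q_3=q_2^2$.

For (i), suppose $K=0$. We have $\E e_i(Z)e_j(Z)=q_{i+j-1}$, so equality in the Cauchy--Schwarz inequality gives $e_2=\rho e_1$ for a constant $\rho$. Put $\bar e(b)=\E e_1(\sqrt sb+N)$. Then $\E[\bar e(B_0)-\rho B_0\mid Z]=0$. Gaussian convolution is injective, so $\bar e(b)=\rho b$ for $\mu$-almost every $b$.

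The posterior weight of $b$ decreases with $|z-\sqrt sb|$. Hence $|z-\sqrt se_1(z)|\le\E|z-\sqrt sB_0|$, and $e_1$ grows at most linearly. It follows that $\bar e$ is real analytic. The accumulation point forces $\bar e(b)=\rho b$ for all $b$, and injectivity gives $e_1(z)=\rho z/\sqrt s$. The logarithmic derivative of the density of $Z$ equals $\sqrt se_1(z)-z=(\rho-1)z$. So $Z$ is centered normal, and hence so is $\mu$.

In (M2), $t=-a_0$ and $h(z_1,z_2)=2\Phi((z_2-t)/\sqrt{q_1-q_3})-1$. Centered normal variables with correlation $\varrho$ have different signs with probability $\pi^{-1}\arccos\varrho$. This gives $\C_0$ in (ii). It also gives
\[
\E\{2\Phi(aN)-1\}^2=\frac2\pi\arcsin\frac{a^2}{1+a^2},
\]
and taking $a^2=(q_3-q_2^2/q_1)/(q_1-q_3)$ yields the formula for $K$. In (iii), $S_2=\rho S_1$ with $\rho<1$, and $h(t,\rho t)=0$ exactly when $t=0$. \hfill$\blacksquare$

\medskip
\noindent\textit{Corollary \ref{cor:probit}.} In the limit problem the label is $1$ when $U+N>0$, and $\mathrm{corr}(S_1,U+N)=\sin\alpha_1$. Let $\varphi_\varrho$ be the standard bivariate normal density with correlation $\varrho$. It is the derivative in $\varrho$ of the corresponding distribution function. So the rule $\ind{S_1>z\sqrt{q_1}}$ has
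\[
\tfrac12-\R=2\int_0^{\sin\alpha_1}\varphi_\varrho(0,z)\,d\varrho=\mathcal T_z(\alpha_1),\qquad
\C=2\int_\rho^1\varphi_\varrho(z,z)\,d\varrho=2\mathcal T_z(\alpha_2),
\]
by the substitutions $\varrho=\sin v$ and $\varrho=\cos2v$. Theorem \ref{thm:normal} gives the envelope.

The point indexed by $z\in(0,\infty)$ lies on or above the chord from $z=0$ to $z=\infty$ exactly when $\mathcal T_z(\alpha_2)/\alpha_2\ge\mathcal T_z(\alpha_1)/\alpha_1$. The function $\mathcal T_z(\alpha)/\alpha$ is strictly decreasing in $\alpha$. So this condition is $\alpha_2\le\alpha_1$, which rearranges to $\rho\ge(1+q_0)/(1+3q_0)$. \hfill$\blacksquare$

\medskip
\noindent\textit{Corollary \ref{cor:zero}.} By Theorem \ref{thm:lower}, it suffices to show that $\C(p)=0$ forces $p$ to be constant. The kernel $T$ is positive semidefinite and has a positive density with respect to $\mu$. Its invariant functions are thus constant, and the spectral theorem gives $q_j\to(\E B_0)^2=0$.

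Let $S^{(0)},S^{(1)},\dots$ be the stationary Gaussian Markov chain whose consecutive pairs have the law of $(S,S')$. Since $\E[S_j'\mid S]=S_{j+1}$, we have $\E S_i^{(0)}S_j^{(k)}=q_{i+j+k-1}\to0$ as $k\to\infty$. Approximate $p$ in $L^1$ by continuous functions of finitely many coordinates. This gives
\[
\E|p(S^{(0)})-p(S^{(k)})|\to\E|p(S)-p(\widetilde S)|,
\]
where $\widetilde S$ is an independent copy of $S$. If $\C(p)=0$, the left side is zero for every $k$, because $w>0$. Hence $p$ is almost surely constant. \hfill$\blacksquare$

\end{document}
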